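# CONTINUITY OF OPTIMAL DIRICHLET CONTROLS IN HEAT TRACKING PROBLEMS WITH CONVEX CONTROL COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation in a smooth bounded domain is controlled through its Dirichlet data on the whole boundary. The cost is the squared $L^2$ distance of the state from a $C^2$ target, plus the integral of an arbitrary convex function of the control. We prove that every control satisfying the maximum principle is continuous on the open time interval. Its modulus of continuity is logarithmic, does not depend on the convex function, and cannot be improved. In particular, bang-bang switching is impossible, even without a Tikhonov term. For piecewise affine control costs, the best Hölder exponent in space is $1/2$.

**1. INTRODUCTION.** Barbu [4], working within Fattorini's theory [11], proved a maximum principle for boundary control systems with convex cost. His model application is a problem of the following form: minimize

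$$\int_Q g(x,t,y)\,dx\,dt+\int_\Sigma h(u)\,d\sigma\,dt \tag{1.1}$$

subject to

$$y_t-\Delta y=0\ \text{ in }Q,\qquad y=u\ \text{ on }\Sigma,\qquad y(0)=y^0. \tag{1.2}$$

The principle relates the optimal control to the adjoint state $p$ by $\partial_\nu p\in\partial h(u)$. When $h$ is only convex, this inclusion seems to say little about the regularity of $u$. If $h$ is the indicator function of $[a,b]$, it suggests that $u$ jumps between $a$ and $b$ where $\partial_\nu p$ changes sign. For distributed controls, much of the theory of unregularized problems rests on that picture [9], [19].

We show that the picture is false for Dirichlet control with distributed tracking. Let $g=\frac12(y-y_d)^2$ with $y_d\in C^2(\overline Q)$. Then for every convex $h$, every solution of the optimality system has a control that is continuous for $0<t<T$. The modulus of continuity is $1/|\log r|$, uniformly in $h$, and it is sharp (Theorem 1). For piecewise affine $h$ the control is $C^{1/2}$ in space (Theorem 2). For non-quadratic, strongly convex $g$ with Lipschitz derivative we obtain a weaker conclusion, which still excludes bang-bang switching (Theorem 3).

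The continuity results for Dirichlet controls that I know, and the related Sobolev estimates, use a Tikhonov term $\frac\alpha2u^2$ with $\alpha>0$; see [2], [13], [14], [15]. That term makes $u$ a Lipschitz function of $\partial_\nu p$, with constant $1/\alpha$. Here the regularity has another source. The reduced Hessian of the tracking term is, up to lower order, the Green operator of a Markov process on the lateral boundary. The optimality system therefore inherits Kato's inequality.

The closest analytic work concerns the two-phase thin obstacle problem. Allen, Lindgren and Petrosyan [1] proved by blow-up and monotonicity formulas that its two phases cannot touch; see also [8, Appendix B]. That problem is the flat, stationary model of our boundary equation with box constraints. We treat an arbitrary monotone graph and an operator that is nonlocal in both space and time, by a different argument. The use of tangential differences and of $L^1$ estimates for monotone graphs goes back to [5] and [7]. That the stationary reduced Hessian has order $-1$ is familiar from [12].

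The following notation is used throughout.

1° $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. We put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$.

2° For $z=(x,t)$ and $z'=(x',t')$, let $\rho(z,z')=\max(|x-x'|,|t-t'|^{1/2})$. The $\rho$-ball on the lateral boundary is $B(z,r)$. For small $r$ its measure is comparable to $r^{n+1}$.

3° $Q_\#$ and $\Sigma_\#$ are $Q$ and $\Sigma$ with time taken modulo $T$. A *cutoff* is a function $\eta\in C_c^\infty(0,T)$. Multiplying by a cutoff turns a function on $Q$ or $\Sigma$ into one on $Q_\#$ or $\Sigma_\#$.

4° $H^s=H^{s,s/2}(\Sigma_\#)$, with norm $\|\cdot\|_s$, and $C^s=C^{s,s/2}(\Sigma_\#)$ are the parabolic Sobolev and Hölder spaces. "Lipschitz" refers to the ordinary distance in $(x,t)$.

**2. THE BOUNDARY CONTROL SYSTEM.** We use three assumptions, of which the third is a special case of the second.

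*Assumption I.* $h:\mathbb R\to(-\infty,+\infty]$ is convex, lower semicontinuous and not identically $+\infty$.

*Assumption II.* $g$ is continuous, $g_y$ exists and is Lipschitz on $\overline Q\times\mathbb R$, and for some $\kappa>0$
$$(g_y(x,t,a)-g_y(x,t,b))(a-b)\ge\kappa|a-b|^2 .$$

*Assumption III.* $g=\frac12(y-y_d)^2$ with $y_d\in C^2(\overline Q)$.

An *extremal* is a triple $(y,u,p)\in L^2(Q)\times L^1(\Sigma)\times L^2(Q)$ with the following properties. First,

$$\int_Q y(\psi_t+\Delta\psi)=\int_\Sigma u\,\partial_\nu\psi \tag{2.1}$$

for all smooth $\psi$ vanishing on $\Sigma$ and near $t=0,T$. Second, $\eta p\in H^{2,1}(Q)$ for every cutoff $\eta$, and

$$-p_t-\Delta p=g_y(x,t,y)\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma. \tag{2.2}$$

Third,

$$v:=\partial_\nu p\in\partial h(u)\quad\text{a.e. on }\Sigma. \tag{2.3}$$

Under Assumption III we write
$$M=\|y\|_{L^2(Q)}+\|p\|_{L^2(Q)}+\|y_d\|_{C^2(\overline Q)}.$$

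No end conditions are imposed. Thus, if a convex term $\ell(y(0),y(T))$ is added to (1.1), every optimal pair to which [4, Theorem 1] applies gives an extremal, after a change of the sign of $p$. For the free endpoint problem, all summable controls may be admitted.

PROPOSITION 1. *Let Assumptions I and II hold, let $h(u)/|u|\to\infty$ as $|u|\to\infty$, and let $y^0\in L^2(\Omega)$. Among the controls $u\in L^1(\Sigma)$ whose very weak state belongs to $L^2(Q)$, problem (1.1), (1.2) has exactly one solution. It is part of an extremal with $p(T)=0$. Under Assumption III,*
$$M\le C(\Omega,T)\big(\|y^0\|_{L^2}+\|y_d\|_{C^2}+|c_0|\big),$$
*where $c_0$ is any minimum point of $h$.*

*Proof.* A minimizing sequence is relatively weakly compact in $L^2(Q)\times L^1(\Sigma)$, by the Dunford–Pettis theorem. The state equation passes to weak limits, and the cost is weakly lower semicontinuous. The minimizer is unique because the cost is strictly convex in $y$ and $y$ determines $u$. Comparison with $u\equiv c_0$ bounds $y$, and hence the solution $p$ of (2.2) with $p(T)=0$.

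Let $h(c)<\infty$, and let $E$ be a measurable set on which $u$ is bounded. The bounded variations $\varepsilon(c-u)1_E$ give
$$\int_E v\,(c-u)\le\int_E(h(c)-h(u)).$$
Letting $c$ run over a countable dense subset of the domain of $h$, we obtain (2.3). ∎

*The periodic Poisson operator.* For $\varphi\in L^2(Q_\#)$, let $\psi\in H^{2,1}(Q_\#)$ solve $-\psi_t-\Delta\psi=\varphi$ with $\psi=0$ on $\Sigma_\#$. Put $P^*\varphi=-\partial_\nu\psi$. By the trace theorem [16], $P^*$ maps $L^2(Q_\#)$ onto $H^{1/2}$. Its adjoint $P$ solves the periodic Dirichlet problem for the heat equation, and

$$C^{-1}\|\mu\|_{-1/2}\le\|P\mu\|_{L^2}\le C\|\mu\|_{-1/2}. \tag{2.4}$$

Testing (2.1) with $\eta\psi$ gives

$$\|\eta u\|_{-1/2}\le C\|y\|_{L^2},\qquad \eta y=P(\eta u)+y_1, \tag{2.5}$$

where $y_1$ is the periodic solution with source $\eta'y$ and zero boundary values. We put $K=P^*P$.

*The model operator.* Let $L=1-\Delta_\Gamma$, and define on $\Sigma_\#$
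$$\Lambda=(\partial_t+L)^{1/2}+(-\partial_t+L)^{1/2},\qquad G=\Lambda^{-1}.$$
Then $\Lambda1=2$, and

$$\Lambda w(t)=\frac1{2\sqrt\pi}\int_{\mathbb R}\big(w(t)-e^{-|s|L}w(t-s)\big)\frac{ds}{|s|^{3/2}}, \tag{2.6}$$

$$Gw(t)=\frac1{4\sqrt\pi}\int_{\mathbb R}\int_{|s|}^\infty r^{-3/2}e^{-rL}w(t-s)\,dr\,ds. \tag{2.7}$$

Both formulas are checked on the joint eigenfunctions of $L$ and $\partial_t$. One uses
$$\sqrt\lambda=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-r\lambda})r^{-3/2}dr,\qquad 2\,\mathrm{Re}\sqrt\lambda\;\mathrm{Im}\sqrt\lambda=\mathrm{Im}\,\lambda .$$

LEMMA 1. (a) *The kernel of $G$ is nonnegative, and $G(z,z')\ge c\,\rho(z,z')^{-n}$ near the diagonal.*

(b) *Let $j(w)=|w|$ or $j(w)=w^+$. If $w\in H^1$ and $\sigma\in\partial j(w)$ is a measurable selection, then $\Lambda j(w)\le\sigma\Lambda w$ in the sense of distributions.*

(c) *For smooth $\varphi$ and $r>0$,*
$$\|\Lambda\varphi\|_\infty\le C\big(r^{-1}\|\varphi\|_\infty+r\|L\varphi\|_\infty+r\|\varphi_t\|_\infty\big).$$

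*Proof.* For small $r\ge|x-x'|^2$, the heat kernel of $\Gamma$ is at least $c\,r^{-(n-1)/2}$. Restricting (2.7) to $\rho^2<r<2\rho^2$ gives (a).

For (b), note that $\sigma(z)w(z)=j(w(z))$ and $\sigma(z)w(z')\le j(w(z'))$. So the inequality holds pointwise when (2.6) is truncated to $|s|>\varepsilon$. The truncated operators converge to $\Lambda$, on $w$ in $L^2$ and on $j(w)$ in distributions.

For (c), split (2.6) at $|s|=r^2$. ∎

Let $\Psi^m$ be the class of parabolic pseudodifferential operators on $\Sigma_\#$. In product charts their symbols satisfy
$$|\partial_{x,t}^\beta\partial_\xi^\alpha\partial_\tau^l a|\le C(1+|\xi|+|\tau|^{1/2})^{m-|\alpha|-2l}.$$
We use the following standard facts [10], [17], [20].

- The usual rules for products, adjoints and elliptic inverses hold. The classes are invariant under diffeomorphisms of $\Gamma$ and translations in time.
- Operators in $\Psi^m$ map $H^s$ to $H^{s-m}$. They map $C^s$ to $C^{s-m}$ when both exponents are positive non-integers.
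- Operators in $\Psi^0$ are bounded on $L^q$ for $1<q<\infty$.
- Operators in $\Psi^{-1}$ map $L^\infty$ to $C^\gamma$ for every $0<\gamma<1$, and their kernels satisfy

$$|\nabla_x^i\partial_t^l k(z,z')|\le C\rho(z,z')^{-n-i-2l}. \tag{2.8}$$

LEMMA 2. *We have $K,G\in\Psi^{-1}$, $\Lambda\in\Psi^1$ and $K-G\in\Psi^{-2}$.*

*Proof.* Let $\zeta$ be the distance to $\Gamma$. In collar coordinates,
$$\partial_t-\Delta=-\partial_\zeta^2+\partial_t-\Delta_\Gamma+\zeta A_2+A_1,$$
where $A_2$ is tangential of order two and $A_1$ is of order one in $(x,\zeta)$. Put $\theta=(i\tau+|\xi|_x^2)^{1/2}$. This symbol is smooth off the origin and parabolically homogeneous of degree one, and $\mathrm{Re}\,\theta\ge|\theta|/\sqrt2$. Hence the usual construction of a Poisson parametrix applies.

Modulo an operator with smooth kernel, it gives $(P\mu)(\cdot,\zeta)=P(\zeta)\mu$, where $P(\zeta)$ has symbol $\sim\sum_{j\ge0}a_j$ and $a_0=e^{-\zeta\theta}$. For $j\ge1$, $a_j$ is the decaying solution, vanishing at $\zeta=0$, of an equation $(-\partial_\zeta^2+\theta^2)a_j=r_j$ whose right side is determined by the preceding terms. Thus $a_j$ is $e^{-\zeta\theta}$ times a polynomial in $\zeta$. It is homogeneous of degree $-j$ under $(\zeta,\xi,\tau)\mapsto(\zeta/\lambda,\lambda\xi,\lambda^2\tau)$.

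Modulo a smoothing operator, $K=\int P(\zeta)^*J(\zeta)P(\zeta)\,d\zeta$, where $J$ is the volume density and $J(0)=1$. Integration in $\zeta$ lowers the order of each term by one. So $K\in\Psi^{-1}$, and modulo order $-2$ its symbol is
$$\int_0^\infty|e^{-\zeta\theta}|^2d\zeta=\frac1{2\,\mathrm{Re}\,\theta}.$$

The same construction applies to $\partial_t+L-\partial_\zeta^2$ on the half-cylinder $\Gamma\times(0,\infty)$. There the Poisson operator is $P_0=e^{-\zeta H}$, with the normal operator $H=(\partial_t+L)^{1/2}$. Hence $P_0^*P_0=(H+H^*)^{-1}=G$. So $G$ has the same principal symbol as $K$. In particular it is elliptic, and $\Lambda\in\Psi^1$. ∎

The optimality system now reduces to one equation on the boundary.

LEMMA 3. *Let Assumption III hold and let $(y,u,p)$ be an extremal. Let $\eta,\tilde\eta$ be cutoffs with $\tilde\eta=1$ near $\operatorname{supp}\eta$. Then*

$$\Lambda(\eta v)+\eta u=f-R(\tilde\eta u), \tag{2.9}$$

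*where $\|f\|_{\rm Lip}\le CM$. The constant $C$ and the operator $R\in\Psi^{-1}$ depend only on $\Omega$, $T$ and the cutoffs.*

*Proof.* By (2.2) and by (2.5) for $\tilde\eta$,
$$\tilde\eta v=-K(\tilde\eta u)+f_0,\qquad f_0=P^*(\tilde\eta y_d+\tilde\eta'p-y_1).$$
For $t$ near $\operatorname{supp}\eta$, the function $y_1$ is smooth up to the boundary and $\tilde\eta'p$ vanishes. Local Schauder estimates therefore bound $\eta f_0$ in $C^{2+\gamma}$, and $\partial_t(\eta f_0)$ in $C^{1+\gamma}$, by $CM$. Hence $f=\Lambda(\eta f_0)$ is Lipschitz. By Lemma 2, $R=\Lambda\eta K-\eta$ belongs to $\Psi^{-1}$. ∎

**3. EXAMPLES.** The extremals in this section are independent of time, and $h$ has bounded domain. By convexity and Green's formula, each Dirichlet example is the unique solution of (1.1), (1.2) with $y^0=y$ and the additional terminal cost $\int_\Omega p\,y(T)\,dx$.

*Monotone profiles in the disc.* Let $\Omega$ be the unit disc, with polar angle $\vartheta$. Let $m$ be a finite nonnegative measure on $[-\frac12,\frac12]$, and put

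$$u=m((-\infty,x_1]),\qquad \mathcal E(m)=\sup_{|s|\le1}\int\log\frac2{|s-s'|}\,dm(s'). \tag{3.1}$$

Suppose that $\mathcal E(m)<\infty$. Let $y$ be the harmonic extension of $u$, let $y_d=Ax_1$, and solve $-\Delta p=y-y_d$ with $p=0$ on $\Gamma$. Separation of variables gives
$$v=\tfrac A4\cos\vartheta-K_0u,\qquad K_0e^{ik\vartheta}=\frac{e^{ik\vartheta}}{2|k|+2}.$$
The convolution kernel of $K_0$ is
$$\frac1{4\pi}\int_0^1\frac{1-r^2}{1-2r\cos\vartheta+r^2}\,dr .$$
It is smooth except for a logarithmic singularity at $0$, so $|(K_0u)'|\le C\mathcal E(m)$. Near $\vartheta=0$ and $\vartheta=\pi$ this derivative is smooth and odd. Therefore $|(K_0u)'|\le C_0\mathcal E(m)|\sin\vartheta|$.

If $A>4C_0\mathcal E(m)$, then $v$ is a strictly increasing function of $x_1$. The pairs $(u,v)$ then form a continuous monotone curve. Completed by vertical half-lines at its ends, this curve is the graph of $\partial h$ for a convex $h$ with bounded domain. Thus $(y,u,p)$ is an extremal. For instance, the Cantor function is an optimal control for a linear target.

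*Box constraints.* Let $h$ be the indicator function of $[-1,0]$. In the half-plane $x_2>0$, with $Z=x_1+ix_2$, put
$$y_*=-\mathrm{Re}\,Z^{1/2},\qquad p_*=\tfrac13x_2\,\mathrm{Im}\,Z^{3/2}.$$
Then $-\Delta p_*=y_*$, and on the boundary

$$u_*=-(x_1)_+^{1/2},\qquad v_*=\tfrac13(x_1)_-^{3/2}. \tag{3.2}$$

Take a smooth bounded domain in this half-plane whose boundary contains $[-2,2]\times\{0\}$. Choose $u$ and $v$ on $\Gamma$ equal to (3.2) near $(0,0)$, equal to its mirror image near $(1,0)$, and smooth elsewhere. We can arrange that $-1<u<0$ and $v=0$ on the segment between these points, while $u=0$ and $v\ge0$ outside it.

Let $y$ be the harmonic extension of $u$. Let $p$ be the sum of localized copies of $p_*$ and its mirror image, and of a smooth function chosen so that $p=0$ and $\partial_\nu p=v$ on $\Gamma$. Near the origin $y-y_*$ is smooth, by reflection, and likewise at the other end. Hence $y_d=y+\Delta p$ is smooth on $\overline\Omega$. We obtain an extremal whose control is not Hölder continuous with any exponent above $1/2$.

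*Remark 1.* Consider instead the control $\partial_\nu y+\alpha y=u$, $\alpha>0$, which is also treated in [4]. In the disc, the multiplier of $K_0$ becomes $(2|k|+2)^{-1}(|k|+\alpha)^{-2}$. For $u=\operatorname{sign}x_1$, the function $K_0u$ is then $C^1$ and odd in $x_1$. For large $A$ the switching function has the sign of $x_1$, so this bang-bang control satisfies the optimality system for the constraint $|u|\le1$. The results below thus distinguish the two types of boundary control.

**4. REGULARITY UNDER CONVEX COST CRITERIA.** Our main result is the following.

THEOREM 1. *Let Assumptions I and III hold, and let $(y,u,p)$ be an extremal. Then $u$ has a representative that is continuous on $\Sigma$. For every compact interval $I\subset(0,T)$ there are $r_0,C>0$, depending only on $\Omega,T,I$ and not on $h$, such that for distinct $z,z'\in\Gamma\times I$*

$$|u(z)|+\int_0^{r_0}\operatorname*{osc}_{B(z,r)}u\ \frac{dr}r\le CM, \tag{4.1}$$

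$$|u(z)-u(z')|\le\frac{CM}{\log\big(2+1/\rho(z,z')\big)}. \tag{4.2}$$

*Moreover, on $\Gamma\times I$ the total variation of $u$ and the Lipschitz norm of $\partial_\nu p$ are at most $CM$.*

Both estimates are sharp. For the profiles (3.1), finiteness of the left side of (4.1), uniformly in $z$, is equivalent to $\mathcal E(m)<\infty$. By Section 3, such a profile therefore occurs in an extremal, for some $h$ and $y_d$, *if and only if* $m$ has bounded logarithmic potential.

Next, let $\varpi$ be a positive modulus with $\varpi(r)|\log r|\to0$ as $r\to0$. Choose $\varepsilon_j\in(0,\frac12)$ tending to $0$, with $\varpi(2\varepsilon_j)|\log\varepsilon_j|\le4^{-j}$. Let $m_j$ be the uniform probability measure on $[0,\varepsilon_j]$, and put $m=\sum_j2^{-j}|\log\varepsilon_j|^{-1}m_j$. Then $\mathcal E(m)<\infty$, while $u$ varies by at least $2^j\varpi(2\varepsilon_j)$ over a distance at most $2\varepsilon_j$. So no better modulus can replace the one in (4.2), even with a constant depending on the extremal.

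We call $h$ *piecewise affine* if its domain is a finite union of closed intervals on each of which $h$ is affine. This covers box constraints, with or without an $L^1$ penalty.

THEOREM 2. *In the setting of Theorem 1, let $h$ be piecewise affine. Then on $\Gamma\times I$, with a constant depending on $I$, $h$ and the extremal,*
$$|u(x,t)-u(x',t')|\le C\big(|x-x'|^{1/2}+|t-t'|^{1/3}\big).$$

By (3.2), the exponent $1/2$ cannot be increased.

THEOREM 3. *Let Assumptions I and II hold, and let $(y,u,p)$ be an extremal. Then the essential range of $u$ on every connected open subset of $\Sigma$ is an interval.*

COROLLARY 1. *Let Assumption II hold, let $h$ be the indicator function of $[a,b]$ with $a<b$, and let $\Gamma_0$ be a component of $\Gamma$. On $\Gamma_0\times(0,T)$, an extremal satisfies $u\equiv a$, or $u\equiv b$, or $\partial_\nu p=0$ on a set of positive measure. Under Assumption III, that set contains a nonempty open set, and the $\rho$-distance between $\{u=a\}$ and $\{u=b\}$ in $\Gamma\times I$ is at least $e^{-CM/(b-a)}$.*

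Indeed, $\partial_\nu p=0$ almost everywhere on $\{a<u<b\}$, and Theorems 3 and 1 apply. In particular, the structural hypothesis $|\{|\partial_\nu p|\le\varepsilon\}|\le C\varepsilon^k$, $k>0$, of the kind used in [9] and [19], can hold here only if the control is constant on each component.

COROLLARY 2. *Let Assumptions I and III hold, let $h$ have bounded domain, and let $y^0\in L^2(\Omega)$. Let $u_\alpha$ solve (1.1), (1.2) with $h(u)$ replaced by $h(u)+\frac\alpha2u^2$. Then $u_\alpha\to u_0$ locally uniformly on $\Sigma$ as $\alpha\downarrow0$.*

Indeed, every weak-star limit point of $u_\alpha$ is optimal for $\alpha=0$, and so equals $u_0$. By Proposition 1 and Theorem 1, the family is locally equicontinuous.

*Remark 2.* I have not proved continuity under Assumption II alone. I make no claim at $t=0$ or $t=T$, nor that the exponent $1/3$ in Theorem 2 is optimal.

**5. PROOF OF THEOREM 1.** Under Assumption III we divide $y,u,p,y_d$ by $M$ and rescale $h$, so that $M\le1$. No constant in this section depends on $h$.

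Let $X_0=\partial_t$. Let $X_1,\dots,X_N$ be smooth vector fields on $\overline\Omega$ that are tangent to $\Gamma$ and span each of its tangent spaces. For one of these fields $X$, let $\Theta_s$ denote composition with its flow. Given a cutoff $\chi$ and a small $s\ne0$, put
$$D=\chi\,s^{-1}(\Theta_s-I).$$
We take $\eta=1$ near $\operatorname{supp}\chi$, so that $Du=D(\eta u)$, and similarly for the other unknowns. Since $\partial h$ is monotone,

$$Du\cdot Dv\ge0\quad\text{a.e.} \tag{5.1}$$

All bounds involving $D$ will be uniform in $s$.

LEMMA 4. *Under Assumptions I and II, $\|Du\|_{-1/2}\le C$. Consequently $\chi u_t\in H^{-1/2}$ and $\|\chi u\|_{1/2}\le C$. The constant depends only on $\Omega,T,\chi,\kappa$ and on bounds for $\|g_y(\cdot,0)\|_\infty$, the Lipschitz constant of $g_y$, and $\|y\|_{L^2}+\|p\|_{L^2}$.*

*Proof.* For $\psi\in H^{2,1}(Q_\#)$ vanishing on $\Sigma_\#$,

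$$\|[\partial_t+\Delta,D]\psi\|_{L^2}+\|\partial_\nu D\psi-D\partial_\nu\psi\|_{1/2}\le C\|\psi\|_{H^{2,1}}. \tag{5.2}$$

Indeed, conjugation by $\Theta_s$ changes the coefficients of $\Delta$ by $O(s)$, and $\partial_\nu\Theta_s\psi=(1+O(s))\Theta_s\partial_\nu\psi$. Here $O(s)$ is meant in $C^\infty$. The remaining term $[\partial_t,D]\psi$ is controlled by $X\psi$.

Estimate (5.2) also holds for the adjoints of $D$ on $Q_\#$ and $\Sigma_\#$. They have the same form, up to Jacobian factors $1+O(s)$.

Apply (5.2) to $\eta p$. Then test (2.1) with $D^*\psi$, and use (2.5) and the adjoint form of (5.2). These two steps give
$$Dv=-P^*D\big(g_y(\cdot,y)\big)+e_1,\qquad Dy=PDu+e_2,$$
with $\|e_1\|_{1/2}+\|e_2\|_{L^2}\le C$. By Assumption II,
$$D(g_y(\cdot,y))=a\,Dy+e_3,\qquad\kappa\le a\le C,\quad|e_3|\le C.$$

Next we check that $\langle Dv,Du\rangle\ge0$. The truncations of $Dv$ at the levels $\pm k$ converge to $Dv$ in $H^{1/2}$. They are bounded and $Du\in L^1\cap H^{-1/2}$, so mollification shows that their pairings with $Du$ are Lebesgue integrals. These integrals are nonnegative by (5.1).

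It follows that
$$0\le-\kappa\|PDu\|_{L^2}^2+C\|PDu\|_{L^2}+C\|Du\|_{-1/2},$$
and (2.4) gives the first assertion. Letting $s\to0$, we find that every $X_j(\chi u)$ is bounded in $H^{-1/2}$. Hence $\chi u$ is bounded in $H^{1/2}$. ∎

Assumption III is in force for the rest of this section. Let $\mathcal I$ be the integral operator on $\Sigma_\#$ with kernel $\rho^{-n}$. By Young's inequality,

$$\mathcal I:L^q\to L^b\quad\text{if}\quad\frac1b>\frac1q-\frac1{n+1}. \tag{5.3}$$

LEMMA 5. *For each cutoff $\chi$, the function $\chi u$ is bounded and $\chi v$ is Lipschitz. The distributions $\chi X_ju$ are measures, and $m=\sum_j|\chi X_ju|$ satisfies $\mathcal Im\le C$ everywhere. If $\chi=1$ near $I$, then for small $r_0$ and $z\in\Gamma\times I$,*

$$\sum_{k\ge0}\frac1{|B_k|}\int_{B_k}|u-u_{B_k}|\le C,\qquad B_k=B(z,2^{-k}r_0), \tag{5.4}$$

*where $u_{B_k}$ is the mean of $u$ on $B_k$. All bounds depend only on $\Omega,T,\chi,I$.*

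*Proof.* Let $(H_q)$ be the statement that $\|\eta u\|_{L^q}\le C_\eta$ for every cutoff $\eta$. Lemma 4 gives $(H_2)$. Assume $(H_q)$ for some $q\in[2,\infty)$. By (2.9), $\Lambda(\eta v)$ is then bounded in $L^q$.

We first bound the commutators. For $B\in\Psi^l$ we have $[B,\chi]\in\Psi^{l-2}$, because $\chi$ depends only on $t$. Also $[B,X]\in\Psi^l$ and $X\in\Psi^2$. Now use the identities
$$s^{-1}(\Theta_s-I)=\int_0^1\Theta_{\lambda s}X\,d\lambda,\qquad[B,\Theta_s]=\Theta_s\int_0^s\Theta_{-\lambda}[B,X]\Theta_\lambda\,d\lambda .$$
They show that $[B,D]$ is a sum of averages of operators $\Theta_\lambda B'$, with $B'$ in a bounded subset of $\Psi^l$. In particular, $[\Lambda,D]G$ and $[R,D]$ are bounded on $L^q$.

Put $w=Dv\in H^1$ and $\mu=Du\in L^2$. Applying $D$ to (2.9) gives
$$\Lambda w+\mu=e-R\mu,\qquad e=Df+[\Lambda,D](\eta v)+[R,D](\tilde\eta u),$$
with $\|e\|_{L^q}\le C$. By (5.1) there is a measurable $\sigma$ with $|\sigma|\le1$, $\sigma w=|w|$ and $\sigma\mu=|\mu|$. Lemma 1(b) yields

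$$\Lambda|w|+|\mu|\le|e|+|R\mu|. \tag{5.5}$$

By Lemma 4, $\|R\mu\|_{L^2}\le C$. Integrating (5.5) therefore gives $\|\mu\|_{L^1}\le C$.

Put $W=\mathcal I|\mu|$, so that $\|W\|_{L^1}\le C$. By (2.8) we have $|R\mu|\le CW$, and the kernel of $G$ is at most $C\rho^{-n}$. By Lemma 1(a), $W\le CG|\mu|+C$. Applying the positive operator $G$ to (5.5), we obtain
$$|w|+W\le C\big(1+\mathcal I|e|+\mathcal IW\big).$$
Substitute this inequality into itself repeatedly, and note that $\mathcal I^{n+2}$ maps $L^1$ to $L^\infty$. This gives

$$\|w\|_{L^b}+\|W\|_{L^b}\le C\quad\text{whenever}\quad\frac1b>\frac1q-\frac1{n+1}. \tag{5.6}$$

Letting $s\to0$ shows that $m$ is a finite measure with $\|\mathcal Im\|_{L^b}\le C$.

Where $\chi=1$, Poincaré's inequality bounds the mean oscillation of $u$ on $B(z,r)$ by $Cr^{-n}m(B(z,r))$. Hence the sum in (5.4) is at most $C\,\mathcal Im(z)$. At Lebesgue points it follows that $|u(z)|\le C+C\,\mathcal Im(z)$. Thus $(H_q)$ implies $(H_b)$.

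After finitely many steps $q>n+1$, and we may take $b=\infty$. Then (5.6) gives the Lipschitz bound for $v$. Since $\mathcal Im$ is lower semicontinuous, its essential bound holds at every point. ∎

It remains to pass from mean oscillations to true oscillations. Fix $\eta=1$ near $I$, and put $U=\eta u$ and $V=\eta v$. By Lemmas 3 and 5,

$$\Lambda V+U=F,\qquad\|F\|_{C^\gamma}\le C_\gamma\quad(0<\gamma<1). \tag{5.7}$$

So $\tilde u=U-F$ is bounded and $V=-G\tilde u$.

Fix $z_0\in\Gamma\times I$. Put $r_k=2^{-k}r_0$ and $B_k=B(z_0,r_k)$, with $r_0$ so small that $\eta=1$ on $B_0$. Let $\omega_k$ be the mean oscillation and $O_k$ the essential oscillation of $\tilde u$ on $B_k$. Define
$$E_k=2^{-k}+\sum_{j=0}^k2^{j-k}\omega_j.$$
By (5.4) and (5.7), $\sum_kE_k\le C$.

LEMMA 6. *For all $k\ge0$, we have $O_{k+3}\le\frac12O_k+C(E_k+r_k^{1/2})$.*

*Proof.* Write $r=r_k$, and let $c$ be the mean of $\tilde u$ on $B_k$. For $\varepsilon\in(0,1)$ to be chosen later, put
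$$\delta=\varepsilon O_k+\varepsilon^{-n}E_k+r^{1/2}.$$
The constants below do not depend on $\varepsilon$. Let $u_1=(\tilde u-c)1_{B_k}$ and $u_2=\tilde u-c-u_1$, and split
$$V=V_1+\phi,\qquad V_1=-Gu_1,\qquad\phi=-c/2-Gu_2.$$

Splitting the kernel of $G$ at $\rho=\varepsilon r$, we obtain on all of $\Sigma_\#$

$$|V_1|\le Cr(\varepsilon O_k+\varepsilon^{-n}\omega_k)\le Cr\delta. \tag{5.8}$$

For $j<k$, the mean of $|\tilde u-c|$ on $B_j$ is at most $C\sum_{i=j}^k\omega_i$. Summing (2.8) over dyadic annuli gives, on $B_{k+1}$,

$$|\nabla^2\phi|+|\phi_t|+r|\nabla\phi_t|\le C+C\sum_{j<k}r_j^{-1}\sum_{i=j}^k\omega_i\le Cr^{-1}E_k. \tag{5.9}$$

Derivatives are taken in the coordinate $\bar x$ obtained by projecting $x-x_0$ onto the tangent plane at $x_0$. With $\xi=\nabla\phi(z_0)$, it follows that

$$|v-\phi(z_0)-\xi\cdot\bar x|\le C_1r\delta\quad\text{on }B_{k+1}. \tag{5.10}$$

Put $\lambda=F(z_0)+c+A\delta$, with $A$ a large constant. Suppose that
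$$S=\{z\in B_{k+3}:u(z)>\lambda\}$$
has positive measure, and let $b=\operatorname{ess\,inf}_Sv$. Monotonicity of $\partial h$ shows that, almost everywhere in $B_k$,

$$v>b\ \Longrightarrow\ u>\lambda\ \Longrightarrow\ u_1\ge(A-C)\delta. \tag{5.11}$$

The second implication uses $\operatorname{osc}_{B_k}F\le Cr^{1/2}$. We derive a contradiction in each of two cases.

*Case 1: $|\xi|>16C_1\delta$.* By (5.10), $b\le\phi(z_0)+|\xi|r/8+C_1r\delta$. Using (5.10) again, we find that $v>b$ on the set
$$\{z\in B_{k+1}:\xi\cdot\bar x>|\xi|r/4\}.$$
This set has measure at least $c_1|B_k|$, with $c_1>0$ fixed. Then (5.11) gives $\delta\ge\omega_k\ge c_1(A-C)\delta$, which is false for large $A$.

*Case 2: $|\xi|\le16C_1\delta$.* For $i=1,2$, choose a smooth function $0\le\psi_i\le1$ supported in $B_{k+i}$ and equal to one on $B_{k+i+1}$, with
$$r|\nabla\psi_i|+r^2|\nabla^2\psi_i|+r^2|\partial_t\psi_i|\le C.$$
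Put $\tilde V=V_1+\psi_1(\phi-\phi(z_0))$. By (5.8) and (5.9), $|\tilde V|\le C_2r\delta$ on all of $\Sigma_\#$. On $B_{k+2}$ we have $\tilde V=v-\phi(z_0)$, so $|b-\phi(z_0)|\le C_2r\delta$. Define
$$W=\tilde V-(b-\phi(z_0))-3C_2r\delta(1-\psi_2).$$
Then $W<0$ outside $B_{k+2}$, and $W\le v-b$ on $B_{k+2}$. Also $W=v-b\ge0$ almost everywhere on $S$. Hence $u>\lambda$ almost everywhere on the set $S'=S\cup\{W>0\}\subset B_{k+2}$.

The function $\varphi=W-V_1$ is smooth, with
$$|\varphi|\le Cr\delta,\qquad|L\varphi|+|\varphi_t|\le C\delta/r.$$
By Lemma 1(c) and (5.11), for large $A$,
$$\Lambda W=-u_1+\Lambda\varphi\le-(A-C)\delta<0\quad\text{a.e. on }S'.$$
On the other hand, $\sigma=1_{S'}$ is an admissible selection in Lemma 1(b) for $j(W)=W^+$. Testing that inequality with the constant function $1$ gives
$$\int_{S'}\Lambda W\ge2\int W^+\ge0.$$
Since $S'$ has positive measure, this is a contradiction.

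Thus $u\le F(z_0)+c+A\delta$ almost everywhere on $B_{k+3}$. Changing the signs of $u,v,F$ gives the corresponding lower bound. Therefore $O_{k+3}\le C_3\delta$ with a fixed $C_3\ge1$, and we take $\varepsilon=1/(2C_3)$. ∎

Sum the inequality of Lemma 6 over finitely many $k$, and absorb the first term on the right. Since $\tilde u$ is bounded, we obtain $\sum_kO_k\le C$, uniformly in $z_0$. The sequence $O_k$ is nonincreasing, so $O_k\le C/(k+1)$.

Hence $\tilde u$ has a continuous representative, and so does $u=\tilde u+F$. Together with (5.7), these two bounds give (4.1) and (4.2). The last assertion of Theorem 1 is contained in Lemma 5. ∎

**6. PROOFS OF THEOREMS 2 AND 3.** For Theorem 2 we use the Lipschitz continuity of $v$ in time to obtain an elliptic problem at each instant. We then apply the following result of Rüland and Shi [18, Theorem 1], which extends the theorem of Athanasopoulos and Caffarelli [3].

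*In a ball, let $a$ be a symmetric uniformly elliptic matrix and $b$ a vector field, both of class $C^{0,\gamma}$ with $\frac12<\gamma<1$. Let $W\in H^1$ lie above a $C^{1,\gamma}$ obstacle on the equatorial hyperplane. Suppose that $-\operatorname{div}(a\nabla W+b)$ is a nonnegative measure carried by the contact set. Then $W$ is $C^{1,1/2}$ on each closed half of a smaller concentric ball, with a bound depending only on these data and on $\|W\|_{L^2}$.*

*Proof of Theorem 2.* Take $\gamma=3/4$. By (2.6), $\Lambda V=2L^{1/2}V+F_2$, where
$$F_2(t)=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{-|s|L}\big(V(t)-V(t-s)\big)\frac{ds}{|s|^{3/2}}.$$
The function $V$ is Lipschitz in time. So for $|s|\le1$ the $C^\gamma(\Gamma)$ norm of the integrand is at most $C|s|^{-(1+\gamma)/2}$, and for large $|s|$ it decays exponentially. Also
$$\|F_2(t)-F_2(t')\|_\infty\le C\int_{\mathbb R}\min(|s|,|t-t'|)\,|s|^{-3/2}ds\le C|t-t'|^{1/2}.$$
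Thus $F_1=F-F_2\in C^\gamma$. By (5.7) and continuity, for every $t$,

$$2L^{1/2}V(t)+U(t)=F_1(t)\quad\text{on }\Gamma. \tag{6.1}$$

The graph of $\partial h$ is a staircase with finitely many corners, and $u$ and $v$ are continuous. Hence each point $(x_0,t_0)\in\Gamma\times I$ has a product neighborhood on which, after changing both signs if necessary,
$$u\le u_0,\qquad v\ge v_0,\qquad(u_0-u)(v-v_0)=0$$
for some constants $u_0,v_0$.

For $t$ near $t_0$, put $\Phi=\frac12L^{-1/2}(F_1(t)-u_0)$. This function is bounded in $C^{1,\gamma}(\Gamma)$. On $\Gamma\times\mathbb R$ define
$$W(\cdot,\zeta)=e^{-|\zeta|L^{1/2}}(V(t)-\Phi).$$
It is bounded in the usual spaces $H^1$ and $C^{0,\gamma}$, and (6.1) gives
$$(-\partial_\zeta^2-\Delta_\Gamma+1)W=(u_0-U(t))\,\delta_{\{\zeta=0\}}.$$
Near $(x_0,0)$ this is a thin obstacle problem with obstacle $v_0-\Phi$. In local coordinates the zero order term is the $\zeta$-derivative of a $C^{0,\gamma}$ function, so the quoted theorem applies. It bounds
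$$u_0-u(t)=-2\,\partial_\zeta W(\cdot,0+)$$
in $C^{1/2}$ near $x_0$, uniformly for $t$ near $t_0$.

For the time variable, let $\varphi_r\ge0$ be a smooth bump of integral one on $\Gamma$, of width $r$ and centered at $x$. Then $\|L^{1/2}\varphi_r\|_{L^1}\le C/r$. Test the difference of (6.1) at times $t$ and $t'$ with $\varphi_r$. Together with the spatial estimate, this gives
$$|u(x,t)-u(x,t')|\le C\big(r^{1/2}+|t-t'|^{3/8}+|t-t'|/r\big).$$
Choose $r=|t-t'|^{2/3}$. A finite covering of $\Gamma\times I$ completes the proof. ∎

*Proof of Theorem 3.* Suppose that $u\notin(a,b)$ almost everywhere on a connected open set. It suffices to show that $1_{\{u\ge b\}}$ is almost everywhere constant on each small product $\Gamma'\times I'$ in this set, where $\Gamma'$ is a coordinate ball.

By Lemma 4, $u(\cdot,t)\in H^{1/2}(\Gamma')$ for almost every $t$. The same holds for $1_{\{u\ge b\}}$, which here coincides with a Lipschitz function of $u$. An integer-valued $H^{1/2}$ function on a connected open set is constant [6]. Hence for almost every $t\in I'$, either $u(\cdot,t)\ge b$ almost everywhere on $\Gamma'$, or $u(\cdot,t)\le a$ almost everywhere on $\Gamma'$.

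Choose a nonnegative $\varphi\in C_c^\infty(\Gamma')$ of integral one, and put $\bar u(t)=\int_\Gamma u\varphi\,d\sigma$. By Lemma 4, $\bar u'\in H^{-1/4}_{\rm loc}(0,T)$. So $\bar u\in H^{3/4}_{\rm loc}(0,T)$, and $\bar u$ is continuous. It omits $(a,b)$ on $I'$. Therefore the same alternative holds for almost all $t\in I'$, as required. ∎
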